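# On Repairing Adam by Momentum Alone and a Randomized Version

Claude

*Autonomous unpublished manuscript*

**Abstract.** AMSGrad and AdamX repair the Adam optimizer by taking a running maximum of its second moment estimate. Phuong and Phong showed that the quantity which the convergence proof needs to be monotone also contains the momentum parameter $\beta_{1,t}$. This suggests dropping the maximum and adapting $\beta_{1,t}$ instead. We determine how far this approach can go with step sizes $\alpha/\sqrt t$. Every deterministic rule for choosing $\beta_{1,t}\in[0,1]$ has linear regret, even if it sees all past and current gradients and treats coordinates separately. Randomization changes the answer. For linear losses on a cube, the best worst-case expected regret of Adam over all randomized rules is $\Theta(T^{3/4})$, with constants independent of $\beta_2$. Thus momentum alone can repair Adam on linear losses, but it cannot recover the rate of AMSGrad and AdamX.

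**Keywords.** Adam, AMSGrad, AdamX, momentum, regret lower bound, randomization.

**Contents.** 1. Introduction and our contributions. 2. Preliminaries. 3. Failure of all deterministic momentum rules. 4. Lower bound for randomized momentum rules. 5. Randomized versions of the Adam optimizer. 6. Conclusion.

## 1. Introduction and our contributions

The optimizer Adam [1] divides a moving average $m_t$ of the gradients by the square root of a moving average $v_t$ of their squares. Reddi et al. [2] found linear losses on which its regret is linear. Their remedy, AMSGrad, replaces $v_t$ by a running maximum $\hat v_t$. Phuong and Phong [3] then observed that the telescoping argument for AMSGrad requires the monotonicity of

$$\frac{\sqrt{\hat v_t}}{\alpha_t\,(1-\beta_{1,t})},\tag{1.1}$$

including the factor $1-\beta_{1,t}$. Their optimizer AdamX enforces this by setting $\hat v_t=\max(\rho_t\hat v_{t-1},v_t)$ with $\rho_t=(1-\beta_{1,t})^2/(1-\beta_{1,t-1})^2$. Their bounds give the following guarantee.

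**Theorem A** (from Theorems 4.1 and 5.1 in [3]). *Let $\alpha_t=\alpha/\sqrt t$ and $\beta_1<\sqrt{\beta_2}$. Let $\beta_{1,t}$ be $\beta_1/t$, or $\beta_1\lambda^{t-1}$ with $0<\lambda<1$. For convex losses with bounded gradients on a compact convex subset of $\mathbb R^d$, both AMSGrad and AdamX have regret $O(d\sqrt{T\ln T})$.*

AdamX controls (1.1) by fitting $\hat v_t$ to a given $\beta_{1,t}$. One can equally fit $\beta_{1,t}$ to Adam's own estimate. For example, the coordinatewise choice

$$1-\beta_{1,t}=\min\Big\{1,\ (1-\beta_{1,t-1})\sqrt{v_t/v_{t-1}}\Big\}$$

makes (1.1) nondecreasing with $\hat v_t=v_t$. Can the maximum be removed from Theorem A by this or any other choice of $\beta_{1,t}$?

**Our contribution.** We show that it cannot, and we find the best rate that remains possible on linear losses. Our results concern the following algorithm.

> **Algorithm 1** (Adam with a momentum rule and a discounted maximum).
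>
> **Input:** $x_1\in\mathcal F$, $\alpha_t=\alpha/\sqrt t$, $\beta_2\in(0,1)$, numbers $\rho_t\in[0,1]$, $\epsilon\ge0$, and a momentum rule.
>
> Set $m_0=v_0=\hat v_0=0$. For $t=1,2,\dots$:
>
> 1. $g_t=\nabla f_t(x_t)$, and the rule selects $\beta_{1,t}\in[0,1]^d$.
> 2. $m_t=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t$.
> 3. $v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2$.
> 4. $\hat v_t=\max(\rho_t\hat v_{t-1},v_t)$ and $q_t=\sqrt{\hat v_t}+\epsilon$.
> 5. $x_{t+1}=\Pi(x_t-\alpha_tm_t/q_t)$.

Adam, in the form analyzed in [2], is the case $\rho_t=0$, $\epsilon=0$. AMSGrad is the case $\rho_t=1$, $\epsilon=0$. For Adam and linear losses on $[-1,1]^d$, we prove the following.

| Allowed choices of $\beta_{1,t}$ | Best worst-case expected regret | Result |
|---|---|---|
| all deterministic rules | $\Theta(dT)$ | Theorem 3.1 |
| randomized rules with $\beta_{1,t}\le\beta_1<1$ | $\Theta(dT)$ | Example 3.5 |
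| all randomized rules | $\Theta(dT^{3/4}/\sqrt\alpha)$ | Theorems 4.1 and 5.1 |
| random scalar schedules that ignore the data | $O(dT^{7/8}\sqrt{\ln T})$ | Theorem 5.5 |

The lower bounds hold in particular for the class of all convex losses. The upper bounds are for linear losses fixed before the random choices are made.

The two main lower bounds rest on the fact that momentum cannot brake. While the gradients keep their sign, a rule can reduce $m_t$ only as far as $g_t$, and Adam's denominator then shrinks to restore the speed.

**Paper roadmap.** Section 2 fixes the setting. Sections 3 and 4 prove the lower bounds for deterministic and randomized rules. Section 5 gives a rule that attains the rate $T^{3/4}$, followed by the random scalar schedule.

**Related works.** The counterexamples in [2] cover constant $\beta_1<\sqrt{\beta_2}$, and the authors remark that they extend to decreasing $\beta_{1,t}$. The closest result to Theorem 3.1 is due to Heilman and Mohanty [4]. They cover all constant $\beta_1,\beta_2\in[0,1)$, all $\epsilon\ge0$, and more general step sizes, with an average regret that depends on the parameters. Zhang et al. [5, Theorem M.1] adapt that construction to the constantly discounted maximum of Kobayashi [6].

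These arguments rely on a prescribed momentum parameter. They do not cover schedules tending to $1$, or data-dependent choices such as the one in TAdam [7]. On the positive side, Alacaoglu et al. [8] prove $O(\sqrt T)$ regret for AMSGrad with constant $\beta_1$. Convergence results for Adam with parameters chosen after the problem [9] concern finite sums rather than worst-case regret.

Our upper bounds borrow two known ideas. The first is following a perturbed leader with few switches, due to Kalai and Vempala [10]. The second is following the leader of a random subsample [11, 12]. The rate $T^{3/4}$ agrees with the rate $\sqrt{cT}$ for experts with switching cost $c=\sqrt T$; see [13]. However, Theorem 4.1 does not follow from lower bounds for that problem. Movement is free here, and AMSGrad attains $O(\sqrt T)$ with the same step sizes.

## 2. Preliminaries

**Notation.** Operations on vectors are coordinatewise. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$, and we put $\operatorname{sign}(0)=1$. If a coordinate of $q_t$ is zero, then so is that coordinate of $m_t$, and the step is taken to be zero. For a horizon $T$, let

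$$\eta=\alpha_T/(1+\epsilon).$$

**Optimization setup.** We take $\mathcal F=[-1,1]^d$ and $\|g_t\|_\infty\le1$. On this set, the diagonally weighted projections of [2, 3] all equal the clipping map $\Pi$. For a cube of side $D_\infty$ and gradient bound $G_\infty$, replace $\alpha$ by $2\alpha/D_\infty$ and $\epsilon$ by $\epsilon/G_\infty$, and multiply the regret by $D_\infty G_\infty/2$.

The regret is $R(T)=\sum_{t\le T}f_t(x_t)-\min_{x\in\mathcal F}\sum_{t\le T}f_t(x)$. For linear losses $f_t(x)=\langle g_t,x\rangle$ and $S_t=g_1+\dots+g_t$, it equals

$$R(T)=\sum_{i=1}^d\Big(\sum_{t=1}^Tg_{t,i}x_{t,i}+|S_{T,i}|\Big).\tag{2.1}$$

A *deterministic momentum rule* chooses $\beta_{1,t}$ as an arbitrary function of $g_1,\dots,g_t$. A *randomized momentum rule* may also use a random seed. Rules may know all parameters of the algorithm. In statements about a single horizon, they may know $T$.

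All lemmas below concern one coordinate, whose index we omit.

**Lemma 2.1.** *Under every rule, $|m_t|\le1$, and $m_t\ge m_{t-1}$ whenever $g_t=1$. If $m_{a-1}\ge z$ and $g_t\ge z$ for $a\le t\le b$, then $m_t\ge z$ for $a\le t\le b$.*

*Proof.* The number $m_t$ lies between $m_{t-1}$ and $g_t$. ∎

**Lemma 2.2.** *Let $\kappa_t=\max(\rho_t,\beta_2)$.*

*(i) We have $(1-\beta_2)g_t^2\le\hat v_t\le1$. In particular, $\alpha_t|m_t|/q_t\ge\eta|m_t|$ for $t\le T$.*

*(ii) If $|g_t|=1$ and $w_t\in[0,1]$ for $a\le t\le b$, then*

$$\sum_{t=a}^b\frac{\alpha_tw_t}{q_t}\le\sum_{t=a}^b\alpha_tw_t+\frac{\alpha_a}{(1-\beta_2)^2}.$$

*(iii) If $|g_s|\le\theta$ for $a\le s\le t$, then $\hat v_t\le\theta^2+\prod_{s=a}^t\kappa_s$.*

*Proof.* Part (i) follows from the recursions. In (ii), put $j=t-a+1$. Then $v_t\ge1-\beta_2^j$, so

$$1/q_t\le(1-\beta_2^j)^{-1}\le1+\beta_2^j/(1-\beta_2),$$

and we sum over $t$. For (iii), suppose that $\hat v_{s-1}\le\theta^2+P$ with $P\ge0$. Since $v_{s-1}\le\hat v_{s-1}$, both $v_s$ and $\rho_s\hat v_{s-1}$ are at most $\theta^2+\kappa_sP$. Induction from $P=1$ gives the claim. ∎

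**Lemma 2.3.** *(i) A sum $X$ of $N$ independent uniform signs satisfies $\mathbb E|X|\ge\sqrt{N/3}$.*

*(ii) Let $X$ be a finite sum of independent variables, each within distance $1$ of its mean, with $\operatorname{Var}X=\sigma^2>0$. Then $\mathbb P(|X|<z)\le Cz/\sigma$ for all $z\ge1$, where $C$ is an absolute constant.*

*Proof.* Part (i) follows from Hölder's inequality, $\mathbb EX^2=N$ and $\mathbb EX^4\le3N^2$. In (ii), the Berry–Esseen theorem shows that the distribution function of $X$ is uniformly within $O(1/\sigma)$ of a normal one with variance $\sigma^2$. The density of the latter is at most $1/\sigma$. ∎

## 3. Failure of all deterministic momentum rules

The first theorem covers Adam and every discounted maximum that forgets fast enough.

**Theorem 3.1.** *Assume that $\epsilon\le10^{-3}$ and that $1-\rho_t\ge50\alpha_t$ for all sufficiently large $t$. For every $x_1$ and every deterministic momentum rule, the following hold with linear losses whose gradient entries lie in $\{0,\pm\frac1{100},\pm1\}$.*

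*(a) There is an infinite loss sequence with $\liminf_{T\to\infty}R(T)/T\ge d/64$.*

*(b) For each $T\ge T_0$, there is a loss sequence with $R(T)\ge10^{-4}dT$. The number $T_0$ does not depend on the rule, $x_1$ or $d$.*

The losses are built from phases, which we analyze in Lemmas 3.2 and 3.3. Put $\theta=1/100$. Fix $t_0$ such that

$$\alpha_t\le(1-\beta_2)^2/100\quad\text{and}\quad1-\kappa_t\ge50\alpha_t\qquad(t\ge t_0).\tag{3.1}$$

A *downward phase* may start at a time $a\ge t_0$ if $x_a=1$, or if $x_a\in[0,1]$ and $m_{a-1}=0$. Its *center* is $u=x_a-1\in[-1,0]$. It has two parts.

- The *push* has $g_t=1$ for $a\le t<b$, where $b$ is the first time after $a$ with $x_b\le u$.
- The *sweep* has $g_t=\theta$ for $b\le t<c$, where $c\ge b$ is the first time with $x_c=-1$.

Let $L=b-a$, which may be infinite. An *upward phase* is the mirror image of a downward phase.

**Lemma 3.2.** *For every integer $1\le k\le L$, we have $\sum_{t=a}^{a+k-1}(x_t-u)\ge k/4$. If $L<\infty$, then $m_{b-1}L\alpha_{b-1}\ge0.495$.*

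*Proof.* During the push, $m_t$ is nondecreasing. It can be negative only if the phase starts at $1$, and the iterate then stays at $1$ while $m_t<0$. Hence

$$x_a-x_{a+n}\le\sum_{t=a}^{a+n-1}\frac{\alpha_tm_t^+}{q_t}\qquad(n\le L).\tag{3.2}$$

Equality holds for $n<L$, since clipping at $-1$ has not occurred. If $L=\infty$, the divergence of $\sum\alpha_t$ forces $m_t\le0$ for all $t\ge a$. Then $x_t-u=1$, and we are done.

Let $L<\infty$ and put $z_n=\sum_{t=a}^{a+n-1}\alpha_tm_t^+$. By (3.1), (3.2) and Lemma 2.2,

$$z_{L-1}\le1+\epsilon,\qquad x_{a+n}-u\ge0.99-z_n\quad(0\le n\le L).\tag{3.3}$$

In particular $z_L\ge0.99$. Since $z_1\le0.01$, we have $L\ge2$.

The ratio $z_n/\sqrt n$ is the average, with weights $\sqrt j-\sqrt{j-1}$, of the numbers

$$\alpha\,m_{a+j-1}^+\,\frac{\sqrt j+\sqrt{j-1}}{\sqrt{a+j-1}}\qquad(1\le j\le n).$$

These numbers are nondecreasing in $j$. Therefore $z_n/\sqrt n$ is nondecreasing, and $z_n\le1.001\sqrt{n/(L-1)}$ for $n<L$. The mean of $n/(L-1)$ over $0\le n<k$ is at most $1/2$. Jensen's inequality and (3.3) give

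$$\frac1k\sum_{n=0}^{k-1}(x_{a+n}-u)\ge0.99-\frac{1.001}{\sqrt2}>\frac14.$$

Finally,

$$0.99\le z_L\le2\alpha\,m_{b-1}\big(\sqrt{b-1}-\sqrt{a-1}\big)\le2m_{b-1}L\alpha_{b-1}.\qquad∎$$

**Lemma 3.3.** *If $L<\infty$, the sweep has at most $9L$ rounds.*

*Proof.* Suppose that it is longer, and put $\mu=m_{b-1}\in(0,1]$. By Lemma 2.1, $m_t\ge\mu\theta>0$ throughout the sweep. Since $L\le b-1$, we have $\alpha_t\ge\alpha_{b-1}/\sqrt{j+1}$ whenever $t<b+jL$. Lemma 3.2 and (3.1) then give

$$\prod_{t=b}^{b+L-1}\kappa_t\le\exp\big(-50\cdot0.495/\sqrt2\big)<10^{-6}.$$

By Lemma 2.2(iii), $q_t\le\theta+10^{-3}+\epsilon\le1.2\,\theta$ for $b+L\le t<b+9L$. The unclipped downward steps in these rounds add up to at least

$$8L\cdot\frac{\alpha_{b-1}}{\sqrt{10}}\cdot\frac{\mu}{1.2}\ge\frac{8\cdot0.495}{1.2\sqrt{10}}>1.$$

Since $x_b\le0$, it follows that $x_{b+9L}=-1$, a contradiction. ∎

**Proof of Theorem 3.1.** The first $k$ rounds of any phase satisfy

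$$\sum g_t(x_t-u)\ge0.016\,k.\tag{3.4}$$

For $k\le L$, this follows from Lemma 3.2. For $k>L$, the two lemmas show that the sum is at least $L/4-9L\theta=0.16L$ and that $k\le10L$.

First let $d=1$, and assume by symmetry that $x_1\ge0$. Use zero gradients before time $t_0$. From then on, alternate downward and upward phases. Every phase after the first starts at an endpoint and has center $0$.

Let $n_1\le\infty$ be the length of the first phase, and let $n=T-t_0+1$. If $n\le n_1$, we compare with the center of the first phase. Otherwise we compare with $0$. By (3.4),

$$R(T)\ge\begin{cases}0.016\,n,&n\le n_1,\\0.016\,(n-n_1)-n_1,&n>n_1.\end{cases}$$

This proves (a).

For (b), take $T_0=5t_0$, so that $n\ge0.8T$. If $n_1\ge n$ or $n_1\le n/125$, the last display gives $R(T)\ge0.007n$. In the remaining case, use zero gradients after the first phase. Then $R(T)\ge0.016n/125\ge10^{-4}T$.

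These estimates hold for every realized sequence of momentum parameters. We may therefore run the construction in all coordinates simultaneously and add the bounds using (2.1). Because the rule is deterministic, the resulting losses can be computed in advance. ∎

The proof also applies to a randomized rule if the losses are allowed to react to the iterates. Next, the usual telescoping argument shows that the forgetting rate in Theorem 3.1 has the right order.

**Proposition 3.4.** *If $1-\rho_t=o(\alpha_t)$, then the rule $\beta_{1,t}=0$ has $\limsup_{T\to\infty}R(T)/T\le0$ for all convex losses with $\|g_t\|_\infty\le1$.*

*Proof.* In one coordinate, put $r_t=q_t/\alpha_t$ and $r_0=0$. For any $x^*\in[-1,1]$, nonexpansiveness of clipping gives

$$g_t(x_t-x^*)\le\frac{r_t}2\big((x_t-x^*)^2-(x_{t+1}-x^*)^2\big)+\frac{\alpha_tg_t^2}{2q_t}.$$

By Lemma 2.2(i), the last terms sum to at most $\alpha\sqrt{T/(1-\beta_2)}$. Since $r_t\ge\rho_tr_{t-1}$, summation by parts bounds the other terms by

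$$2\sum_{t\le T}(r_t-r_{t-1})^+=2r_T+2\sum_{t\le T}(r_{t-1}-r_t)^+\le2(1+\epsilon)\Big(\frac1{\alpha_T}+\sum_{t\le T}\frac{1-\rho_t}{\alpha_t}\Big)=o(T).$$

Summing over coordinates and using convexity completes the proof. ∎

The analyses in [2, 3] assume a cap $\beta_{1,t}\le\beta_1<1$. Under such a cap, randomization does not help. This follows from a periodic example in the spirit of [2, 4].

**Example 3.5** (for capped momentum). Consider Adam with $\beta_{1,t}\le\beta_1<1$. In each coordinate, repeat $L$ gradients equal to $1$ followed by $2L$ gradients equal to $-1/4$. In the $j$th round of either stretch,

$$|m_t-g_t|\le2\beta_1^j,\qquad|v_t-g_t^2|\le\beta_2^j,\qquad v_t\ge(1-\beta_2)/16.$$

Hence the sum of $|m_t/q_t-\operatorname{sign}g_t|$ over a period is at most a constant $C=C(\beta_1,\beta_2)$. Fix $L>C$.

In a period starting at time $a$, the unclipped increments sum to at least $\alpha_a(L-C-o(1))$, and their absolute values sum to $O(\alpha_a)$. Each late period therefore either ends within $O(\alpha_a)$ of $1$ or raises the iterate by at least $\alpha_a(L-C)/2$. It follows that $x_t\to1$. The average gradient is $1/6$, so $R(T)/T\to d/3$ for every realization of the momentum parameters.

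## 4. Lower bound for randomized momentum rules

The phases of Section 3 are timed by the iterates. A loss sequence fixed in advance cannot follow the iterates of a randomized rule, so a different construction is needed.

**Theorem 4.1.** *Let $\epsilon=0$ and $\kappa=\max(\beta_2,\sup_t\rho_t)<1$. There is $T_0=T_0(\alpha,\kappa)$ with the following property. For every $T\ge T_0$, every $x_1$ and every randomized momentum rule, some fixed sequence of linear losses satisfies*

$$\mathbb E\,R(T)\ge\frac{d\,T^{3/4}}{64\sqrt\alpha}.$$

We construct random gradients for which $\mathbb E|S_T|$ has order $T^{3/4}$. These gradients are highly predictable from one round to the next. Lemmas 4.2 and 4.3 show that no momentum rule can profit from this.

Recall that $\eta=\alpha/\sqrt T$, and set

$$\ell=\Big\lfloor\frac1{5\eta}\Big\rfloor,\qquad n=\Big\lceil\frac5\eta\Big\rceil,\qquad N=2\Big\lfloor\frac{T\eta}{24}\Big\rfloor,\qquad B=\lceil T^{1/3}\rceil.$$

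For $k\ge0$, let

$$\sigma_k=(-1)^k,\qquad\theta_k=T^{-2(B-(k\bmod B))}.$$

Thus $T^{-2B}\le\theta_k\le T^{-2}$, and $\theta_{k-1}=T^{-2}\theta_k$ unless $B$ divides $k$. For all sufficiently large $T$,

$$\ell\ge1,\qquad2\ell+n\le\frac6\eta,\qquad\frac{2\eta}{(1-\beta_2)^2}\le\frac15,\qquad\kappa^{\lfloor1/\eta\rfloor}\le T^{-4B}.\tag{4.1}$$

The last inequality holds because $B\ln T=o(\sqrt T)$.

Draw $\ell_1,\dots,\ell_N$ independently and uniformly from $\{\ell,2\ell\}$, and write $\bar\ell=3\ell/2$ for their mean. The first $\lfloor T/2\rfloor$ gradients are zero. They are followed by $N$ blocks, where block $k$ consists of

- a *push* of $\ell_k$ rounds with $g_t=\sigma_k$, and then
- a *sweep* of $n$ rounds with $g_t=\sigma_k\theta_k$.

The blocks occupy at most $6N/\eta\le T/2$ rounds, and all remaining gradients are zero. Within the blocks, $\eta\le\alpha_t\le2\eta$. Different coordinates use independent copies of this construction, all independent of the rule's seed.

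Let $y_k$ be the iterate in the first round of block $k$, and let $y_{N+1}$ be the iterate just after block $N$. Call block $k$ *active* if $\sigma_km_t\ge\theta_k$ in some round of its push.

**Lemma 4.2.** *(i) If block $k$ is active, then $y_{k+1}=-\sigma_k$.*

*(ii) If $B$ does not divide $k$, then $\sigma_ky_{k+1}\le\sigma_ky_k+1/T$.*

*Proof.* By reflection, assume that $\sigma_k=1$.

(i) By Lemma 2.1, $m_t\ge\theta_k$ throughout the sweep. After its first $\lfloor1/\eta\rfloor$ rounds, Lemma 2.2(iii) and (4.1) give $q_t\le2\theta_k$. At least $4/\eta$ rounds remain, and each has an unclipped downward step of at least $\eta/2$. The iterate therefore ends at $-1$.

(ii) If $k\ge2$ and block $k-1$ is active, then $y_k=1$ by (i), and the claim is trivial. If $k\ge2$ and that block is not active, then $m_t\ge-\theta_{k-1}$ at the end of its push. Lemma 2.1 preserves this inequality through its sweep and through block $k$. For $k=1$, the same inequality holds because the momentum starts at zero.

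In block $k$ we have $q_t\ge\sqrt{1-\beta_2}\,\theta_k$. Each of its at most $T$ rounds thus raises the iterate by at most

$$\frac{2\eta\,\theta_{k-1}}{\sqrt{1-\beta_2}\,\theta_k}\le T^{-2}.\qquad∎$$

A rule can gain by moving during a push, but it is then swept to an endpoint, which is the worst position for the next push. The next lemma shows that this cost offsets the gain.

**Lemma 4.3.** *Let $P_k$ be the sum of $g_tx_t$ over the push of block $k$, and let $\Phi_k=(\sigma_ky_k)^+\in[0,1]$. Let $e_k=1$ if $B$ divides $k$, and $e_k=0$ otherwise. Then*

$$\mathbb E\big[P_k+\bar\ell(\Phi_{k+1}-\Phi_k)\big]\ge-\frac{4\ell}T-\bar\ell e_k.$$

*Proof.* Again assume that $\sigma_k=1$. Put $y=y_k$ and $h=1-y^-\ge0$. Let $A$ be the indicator that the block is active. Number the rounds of its push from $1$ to $\ell_k$. Let $\tau$ be the first of them in which $m_t\ge\theta_k$, with $\tau=\infty$ if there is none.

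We have $\Phi_k=y^+$ and $\Phi_{k+1}=y_{k+1}^-$. If $A=1$, Lemma 4.2(i) gives $\Phi_{k+1}=1=y^-+h$. If $A=0$, then $\Phi_{k+1}\ge y^--1/T-e_k$, by Lemma 4.2(ii) when $e_k=0$ and trivially when $e_k=1$. Hence

$$\Phi_{k+1}-\Phi_k\ge-y+hA-1/T-e_k.\tag{4.2}$$

Each round of the push before $\tau$ lowers the iterate by at most $2\eta\theta_k/\sqrt{1-\beta_2}\le T^{-2}$. So the iterate is at least $y-1/T$ in all rounds of the push up to and including $\tau$.

By Lemma 2.2(ii), the total downward movement during the push is at most

$$4\eta\ell+\frac{2\eta}{(1-\beta_2)^2}\le1.$$

In the rounds of the push after $\tau$, the iterate is therefore at least $\max(y-1,-1)=y-h$. It follows that

$$P_k\ge\ell_ky-h(\ell_k-\tau)^+-2\ell/T.\tag{4.3}$$

Combining (4.2) and (4.3), we obtain

$$P_k+\bar\ell(\Phi_{k+1}-\Phi_k)\ge(\ell_k-\bar\ell)y+h\big(\bar\ell A-(\ell_k-\tau)^+\big)-\frac{4\ell}T-\bar\ell e_k.$$

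Condition on the seed, on $\ell_1,\dots,\ell_{k-1}$, and on the entire gradient sequences of the other coordinates. This information is independent of $\ell_k$. It determines the run through the first $\ell$ rounds of block $k$, and hence it determines $y$, $h$ and the event $\{\tau\le\ell\}$.

The term $(\ell_k-\bar\ell)y$ has conditional mean zero. If $\tau\le\ell$, then $A=1$ and the conditional mean of $(\ell_k-\tau)^+$ is at most $\bar\ell$. If $\tau>\ell$, then $(\ell_k-\tau)^+\le\ell A$. In both cases the term containing $h$ has nonnegative conditional mean. ∎

**Proof of Theorem 4.1.** Fix a coordinate. Summing Lemma 4.3 over the blocks gives

$$\mathbb E\sum_{k=1}^NP_k\ge-\bar\ell\Big(1+\frac NB\Big)-\frac{4\ell N}T=-O(T^{2/3}).$$

The sweeps contribute at most $1/T$ in absolute value to each of $\sum_tg_tx_t$ and $S_T$.

Since $N$ is even, $\sum_k\sigma_k\ell_k=\sum_k\sigma_k(\ell_k-\bar\ell)$. This is $\ell/2$ times a sum of $N$ independent uniform signs. By Lemma 2.3(i),

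$$\mathbb E|S_T|\ge\frac\ell2\sqrt{\frac N3}-\frac1T=(1-o(1))\frac{T^{3/4}}{60\sqrt\alpha}.$$

The error terms do not depend on the rule, $x_1$ or $d$. By (2.1), the regret averaged over the seed and the losses is at least $dT^{3/4}/(64\sqrt\alpha)$ for large $T$. At least one realization of the losses attains this bound in expectation over the seed. ∎

## 5. Randomized versions of the Adam optimizer

We now show that Theorem 4.1 is tight. The following rule leaves the second moment estimate unchanged. It uses only the values $0$ and $1$ to steer each coordinate towards a perturbed leader, in the sense of [10].

> **Algorithm 2** (a randomized momentum rule).
>
> Set $K=\sqrt{8(1+\epsilon)/\alpha}$ and $K_t=Kt^{3/4}$. Draw one number $Z$ uniformly from $[-1,1]$.
>
> In round $t$ of Algorithm 1, for each coordinate $i$:
>
> 1. Set $s_{t,i}=\operatorname{sign}(S_{t,i}+K_tZ)$.
> 2. Set the $i$th entry of $\beta_{1,t}$ to $0$ if $s_{t,i}(g_{t,i}-m_{t-1,i})>0$, and to $1$ otherwise.

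**Theorem 5.1.** *Let $\beta_2$, $(\rho_t)$, $\epsilon$ and $x_1$ be arbitrary. For every fixed sequence of linear losses and all $T\ge2$, Algorithm 2 gives*

$$\mathbb E\,R(T)\le d\sqrt{\frac{8(1+\epsilon)}\alpha}\;T^{3/4}+O\big(d\sqrt T\ln T\big),$$

*where the implied constant depends only on $\alpha$ and $\epsilon$.*

The proof uses two lemmas. Lemma 5.2 bounds the cost of each change of $s_t$. Lemma 5.3 bounds the number of changes and the regret of the perturbed leader.

**Lemma 5.2.** *If $s_t$ is constant on an interval $I\subseteq\{1,\dots,T\}$, then $\sum_{t\in I}g_t(x_t+s_t)\le2+2/\eta$.*

*Proof.* By symmetry, let $s_t=1$ on $I$. Then $m_t=\max(m_{t-1},g_t)$ on $I$. Rounds with $m_t\le0$ have $g_t(x_t+1)\le0$. The other rounds form a final subinterval $I'$.

Let $W_t$ be the sum of $m_r$ over $r\in I'$ with $r<t$, and let $\psi(w)=(2-\eta w)^+$. Lemma 2.2(i) gives $x_t+1\le\psi(W_t)$ for $t\in I'$. Since $g_t\le m_t\le1$ and $\psi$ is nonincreasing,

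$$\sum_{t\in I'}g_t(x_t+1)\le\sum_{t\in I'}m_t\psi(W_{t+1})+\sum_{t\in I'}\big(\psi(W_t)-\psi(W_{t+1})\big)\le\int_0^\infty\psi(w)\,dw+\psi(0)=\frac2\eta+2.\qquad∎$$

**Lemma 5.3.** *The expected number of $t\in\{2,\dots,T\}$ with $s_t\ne s_{t-1}$ is at most $2T^{1/4}/K+\frac38\ln T$. Moreover,*

$$\mathbb E\sum_{t=1}^Ts_tg_t\ge|S_T|-K_T/2.$$

*Proof.* Clipping is $1$-Lipschitz and satisfies $|\Pi(\lambda w)-\Pi(w)|\le1-\lambda$ for $\lambda\in[0,1]$. Therefore

$$\mathbb P(s_t\ne s_{t-1})=\frac12\Big|\Pi\Big(\frac{S_t}{K_t}\Big)-\Pi\Big(\frac{S_{t-1}}{K_{t-1}}\Big)\Big|\le\frac1{2K_t}+\frac12\ln\frac{K_t}{K_{t-1}}.$$

Summing over $t$ proves the first claim.

For the second, let $Y_t=S_t+K_tZ$, with $Y_0=0$. We have $s_t(Y_t-Y_{t-1})\ge|Y_t|-|Y_{t-1}|$. Summing gives $\sum_ts_tg_t\ge|Y_T|-K_T|Z|$. Finally, $\mathbb E|Y_T|\ge|S_T|$ and $\mathbb E|Z|=1/2$. ∎

**Proof of Theorem 5.1.** By (2.1), the regret of one coordinate is

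$$\sum_{t=1}^Tg_t(x_t+s_t)+\Big(|S_T|-\sum_{t=1}^Ts_tg_t\Big).$$

Apply Lemma 5.2 to each maximal interval on which $s_t$ is constant. By Lemma 5.3, the expectation is at most

$$\Big(2+\frac2\eta\Big)\Big(1+\frac{2T^{1/4}}K+\frac38\ln T\Big)+\frac{KT^{3/4}}2.$$

Since $1/\eta=K^2\sqrt T/8$, this equals $KT^{3/4}+O(\sqrt T\ln T)$. ∎

Theorems 4.1 and 5.1 together determine the optimal rate.

**Corollary 5.4.** *For Adam with any fixed $\alpha>0$ and $\beta_2\in(0,1)$, and for all sufficiently large $T$,*

$$\frac{d\,T^{3/4}}{64\sqrt\alpha}\ \le\ \inf_{\text{randomized rules}}\ \sup_{\text{linear losses}}\mathbb E\,R(T)\ \le\ \frac{3d\,T^{3/4}}{\sqrt\alpha}.$$

Algorithm 2 reads the gradients and acts coordinatewise. In [3], by contrast, $(\beta_{1,t})$ is a scalar sequence supplied in advance. Every such sequence fails for Adam, by Theorem 3.1. Nevertheless, a randomly drawn one succeeds.

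**Theorem 5.5.** *Fix $T\ge3$ and let $p=T^{-3/4}$. Draw independent Bernoulli variables $\xi_1,\dots,\xi_T$ with mean $p$, and put $N_t=\xi_1+\dots+\xi_t$. In every coordinate, use*

$$\beta_{1,t}=1-\frac{\xi_t}{\max(N_t,1)}.$$

*Then every fixed sequence of linear losses satisfies $\mathbb E\,R(T)\le C\,d\,T^{7/8}\sqrt{\ln T}$, where $C$ depends only on $\alpha$ and $\epsilon$.*

*Proof.* As in [12], we use anti-concentration of the sampled losses. In one coordinate, let

$$Q_t=\sum_{s\le t}\xi_sg_s,\qquad V_t=\sum_{s\le t}g_s^2.$$

Then $m_t=Q_t/\max(N_t,1)$. Since $|S_T|\le\mathbb E|Q_T|/p$ and $\xi_t$ is independent of $Q_{t-1}$, the expected regret of this coordinate is at most

$$\sum_{t=1}^T\mathbb E\big[g_tx_t+|Q_{t-1}+g_t|-|Q_{t-1}|\big].\tag{5.1}$$

Call round $t$ *good* if $|Q_{t-1}|\ge1$ and $x_t=-\operatorname{sign}Q_{t-1}$. The bracket in (5.1) vanishes in good rounds and is always at most $2|g_t|$.

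Let $L=\lceil4pT/\eta\rceil$, so that $pL=O(1)$. For $t>L$, put $r=t-L-1$ and $J=N_{t-1}-N_r$. Suppose that $N_T\le2pT$ and $|Q_r|\ge1+J$. For $r<s<t$, the number $Q_s$ then has the sign of $Q_r$ and satisfies $|Q_s|\ge1$. These $L$ rounds take unclipped steps of size at least $\eta/(2pT)$ in the same direction. Their total is at least $2$, so round $t$ is good.

Chebyshev's inequality gives $\mathbb P(N_T>2pT)\le1/(pT)$. The variable $J$ is independent of $Q_r$ and has mean $pL$. Also, $\operatorname{Var}Q_r\ge pV_r/2$ and $pV_t\le pV_r+O(1)$. Using Lemma 2.3(ii) when $pV_r\ge1$, and the trivial bound otherwise, we obtain

$$\mathbb P(t\text{ is not good})\le\frac1{pT}+\frac{O(1)}{\sqrt{1+pV_t}}.$$

This also holds for $t\le L$, because then $pV_t=O(1)$. By the Cauchy–Schwarz inequality, (5.1) is at most

$$\frac2p+O(1)\Big(T\sum_{t=1}^T\frac{g_t^2}{1+pV_t}\Big)^{1/2}\le\frac2p+O(1)\Big(\frac{T\ln(1+pT)}p\Big)^{1/2}=O\big(T^{7/8}\sqrt{\ln T}\big).$$

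Summing over coordinates completes the proof. ∎

## 6. Conclusion

The running maximum in AMSGrad and AdamX cannot be exchanged for a better choice of $\beta_{1,t}$. Without it, every deterministic momentum rule has linear regret. Randomized rules repair Adam on linear losses over a cube, and their optimal rate with step sizes $\alpha/\sqrt t$ is $T^{3/4}$.

Three questions remain open. First, Theorem 4.1 uses $\epsilon=0$, as do the algorithms in [3], and its sweeps have extremely small gradients; we do not know the optimal randomized rate for fixed $\epsilon>0$. Second, we do not know whether a randomized rule can give sublinear regret for all convex losses. Third, the optimal exponent for random schedules that ignore the data is located only between $3/4$ and $7/8$.
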